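# Nearly Tight Sample Bounds for Learning Revenue-Maximizing Menus

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short menu can have very many parameters, because each entry is a lottery over all the items on sale. We determine, up to logarithms, how many samples are needed to learn such a menu, a problem studied by Dughmi, Han and Nisan (WINE 2014) and by Balcan, Sandholm and Vitercik (EC 2018). Consider one unit-demand or additive buyer with arbitrarily correlated values for $m$ items, with revenue scaled to $[0,1]$. For $2\le k\le e^{m/80}$, earning within $\varepsilon$ of the best $k$-entry menu takes
$$\widetilde\Theta\left(\frac{k}{\varepsilon^2}\min\left\{\sqrt m,\ \frac k\varepsilon,\ \frac1{\varepsilon^2}\right\}\right)$$
samples. The previous upper bound was $\widetilde O(km/\varepsilon^2)$. Our learner maximizes empirical revenue and then lowers its prices slightly. Empirical optimality limits how many buyers are close to choosing a more expensive entry, and a one-sided chaining argument turns that limit into a generalization bound. The lower bound holds even for learners that may output any truthful mechanism. Uniform convergence requires $\Omega(km)$ samples at constant accuracy, so it cannot give these rates.

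**Keywords:** Revenue maximization, menus of lotteries, sample complexity, chaining, minimax lower bounds

## 1 Introduction

A seller who knows the buyer's distribution only through samples must restrict the mechanisms under consideration. With correlated values, competing with all mechanisms takes exponentially many samples in the number of items (Dughmi et al., 2014). A standard restriction is menu size: the seller offers at most $k$ priced lotteries, and the buyer picks one.

Dughmi et al. (2014) showed that bounded menus are learnable from polynomially many samples. Balcan et al. (2018) bounded the pseudo-dimension of $k$-entry menus on $m$ items by $O(km\log(km))$, which gives sample size $\widetilde O(km/\varepsilon^2)$. Balcan and Beyhaghi (2024) reached the same order by discretization. To our knowledge, the optimal dependence on $k$, $m$ and $\varepsilon$ has remained open. The obstacle to improving on a parameter count is that payments are discontinuous. An arbitrarily small change to a lottery can move a buyer to a much cheaper entry.

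We resolve this question up to logarithms. The number of items contributes at most a factor $\sqrt m$, and this factor stops growing once $m$ is large. From then on, the cost of accuracy is cubic for short menus and quartic for long ones.

### 1.1 Model and results

A buyer has type $v\in[0,1]^m$ and values an allocation $x\in\mathcal X$ at $\langle v,x\rangle$. We treat three feasible sets together:

- $\mathcal X=\{x\ge0:\|x\|_1\le1\}$, for lotteries sold to a unit-demand buyer;
- $\mathcal X=[0,1/m]^m$, for lotteries sold to an additive buyer;
- $\mathcal X=\{0,1/m\}^m$, for bundles sold to an additive buyer.

In the additive models, the factor $1/m$ scales values to $[0,1]$.

**Definition 1 (Menus and revenue).** A $k$-menu $M$ consists of entries $(x_a,p_a)\in\mathcal X\times[0,1]$ for $1\le a\le k$, with repetitions allowed, and the null entry $(x_0,p_0)=(0,0)$. The buyer chooses an entry maximizing $u_a(v)=\langle v,x_a\rangle-p_a$, with ties resolved toward the higher price, and pays $r_M(v)$. For a distribution $D$ of types, put
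$$\operatorname{Rev}_D(M)=\mathbb E_{v\sim D}\,r_M(v),\qquad \operatorname{OPT}_k(D)=\sup_{k\text{-menus }M}\operatorname{Rev}_D(M).$$

For a sample $S$ of size $n$, let $P_S$ denote the sample average and put $\operatorname{Rev}_S(M)=P_Sr_M$. Let $tM$ be $M$ with all prices multiplied by $t$. Call $M$ *stable on $S$* if
$$\operatorname{Rev}_S(tM)\le\operatorname{Rev}_S(M)\qquad\text{for all }t\in[0,1].$$
Every empirical revenue maximizer is stable.

Fix $\varepsilon\in(0,1/2]$. The *discounted menu* $M^\downarrow$ is obtained by ordering the entries so that $p_1\le\dots\le p_k$ and charging
$$p_a^\downarrow=\bigl((1-\varepsilon)p_a-\varepsilon a/k\bigr)_+. \tag{1}$$
Throughout, set
$$\kappa=\min\{\sqrt m,\ k/\varepsilon,\ \varepsilon^{-2}\},\qquad \ell=\log(2n).$$
Put $\lambda=\log(em)$ in the unit-demand model and $\lambda=1$ in the additive models. Logarithms are natural. The letters $c,C$ denote positive universal constants that may change between occurrences.

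**Theorem 2 (Upper bound for discounted menus).** *There is a universal $C$ with the following property in all three models. Let $k,m\ge1$, $\beta\in(0,1)$, and*
$$n\ge\frac C{\varepsilon^2}\left(k\kappa\lambda\log^4\frac{2k\lambda}\varepsilon+\log\frac2\beta\right). \tag{2}$$
*Let $D$ be any distribution, let $S\sim D^n$, and let $M$ be a $k$-menu that is chosen measurably from $S$ and is stable on $S$. With probability at least $1-\beta$,*
$$\operatorname{Rev}_D(M^\downarrow)\ge\operatorname{Rev}_S(M)-6\varepsilon.$$
*If $M$ maximizes empirical revenue, then with probability at least $1-\beta$,*
$$\operatorname{Rev}_D(M^\downarrow)\ge\operatorname{OPT}_k(D)-7\varepsilon.$$

The lower bound permits a larger set of outputs. A *truthful mechanism* is a Borel map $v\mapsto(x(v),p(v))\in\operatorname{conv}(\mathcal X)\times[0,1]$ such that
$$\langle v,x(v)\rangle-p(v)\ge\max\{0,\ \langle v,x(v')\rangle-p(v')\}\qquad\text{for all }v,v'.$$
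Its revenue is $\mathbb E\,p(v)$. A menu of any size defines such a mechanism.

**Theorem 3 (Lower bound for all learners).** *There are universal $c,\varepsilon_0,m_0>0$ with the following property in all three models. Let $m\ge m_0$, $\varepsilon\le\varepsilon_0$, $2\le k\le e^{m/80}$, and*
$$n\le\frac{c\,k\kappa}{\varepsilon^2\log^4\kappa}. \tag{3}$$
*For every measurable, possibly randomized rule mapping $n$ samples to a truthful mechanism $\widehat M$, there is a distribution $D$ with*
$$\mathbb P\bigl[\operatorname{Rev}_D(\widehat M)<\operatorname{OPT}_k(D)-\varepsilon\bigr]\ge4/5.$$

In this range, the sample complexity at constant confidence is therefore $\widetilde\Theta(k\kappa/\varepsilon^2)$, where the tilde hides logarithms in $k$, $m$ and $1/\varepsilon$. Allowing the learner a longer menu than the benchmark saves at most logarithmic factors.

**The discount matters.** Without it, a stable menu can overfit by a constant until $n=\Omega(km)$. In the additive models this happens even for an empirical maximizer (Proposition 13).

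**Comparison with the earlier bound.** Theorem 2 replaces $m$ by $\kappa\le\sqrt m$ in the bound $\widetilde O(km/\varepsilon^2)$. At fixed accuracy and confidence, $\widetilde O(k\log m)$ samples suffice for a unit-demand buyer. For an additive buyer, the sample size can be taken independent of $m$.

### 1.2 Technique overview

The upper bound follows the buyers who would pay more if they ignored small utility differences. The lower bound hides independent signs among such buyers.

**Optimality gives a budget on switching.** Let $r^\delta(v)$ be the largest price among entries whose utility is within $\delta$ of the best. If $r^\delta-r$ were large on many samples, a proportional price cut would increase empirical revenue. Stability therefore implies
$$P_S(r^\delta-r)^2\le2\delta\log(e/\delta).$$
This acts as a margin condition at every scale, with no assumption on $D$.

**A cover whose error respects the budget.** We approximate all utilities to accuracy $\delta/8$ and shift the threshold at which an entry counts as optimal. Up to rounding, the resulting payment lies between $r^{\delta/2}$ and $r^\delta$. The cover has entropy $\widetilde O(k\min\{m,\delta^{-2}\})$, and successive approximations differ by $\widetilde O(\delta)$ in mean square. The product is $\widetilde O(k\min\{m\delta,1/\delta\})$, which never exceeds $\widetilde O(k\sqrt m)$.

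**The discount truncates the chain.** A small mean square still permits rare large increments, and these are too costly at fine scales. The discount (1) lets us cap the increment at scale $\delta$ by $O(\delta/\varepsilon)$. It also lets us stop at $\delta=\max\{\varepsilon/k,\varepsilon^2\}$. This stopping point produces the other two terms in $\kappa$.

**A price ladder amplifies small differences.** For the lower bound, types lie on rays with equal-revenue distributions, where many mechanisms tie. One allocation can encode about $\delta^{-2}$ signs as value differences of size $\delta$. In a ladder with price gaps of order $1/L$, these differences move the purchase thresholds by about $L\delta$. We perturb the distribution near each threshold so that the correct move earns extra revenue. The constraints $L\lesssim k$, $L^2\delta\lesssim1$ and $\delta\gtrsim m^{-1/2}$ lead to the same three terms.

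### 1.3 Related work

The closest results are those of Dughmi et al. (2014), Balcan et al. (2018), and Balcan and Beyhaghi (2024). Morgenstern and Roughgarden (2016) bound the pseudo-dimension of other simple multi-item mechanisms. Syrgkanis (2017) obtains sample bounds by counting only hypotheses that empirical optimization can return. We also use optimality, but to control second moments. Gonczarowski and Weinberg (2018) and Brustle et al. (2020) compete with unrestricted mechanisms under independence or graphical-model assumptions. We restrict the benchmark and allow every distribution.

Discounting prices to repair approximate incentives is a standard device; see Balcan et al. (2008) and Hart and Nisan (2019). Separating groups of buyers by well-separated value vectors appears in Briest et al. (2010) and Hart and Nisan (2019). Our calculation on a ray is a case of the argument of Myerson (1981). Testing lower bounds for a single price appear in Huang et al. (2018).

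The linear covers we need are classical (Schapire et al., 1998; Zhang, 2002). From Li et al. (2026), who study sparsely activated networks, we use an explicit Euclidean covering estimate and the technique of shifting a sup-norm cover so that its error stays on coordinates controlled by a budget. Chaining is due to Dudley (1967), and chaining with truncated brackets to Ossiander (1987). The additions here are the second-moment budget for stable menus, the use of the discount to pay for truncation, and the ladder construction.

## 2 An upper bound below the parameter count

For a menu $M$ and $\delta\ge0$, define
$$r_M^\delta(v)=\max\bigl\{p_a:\ u_a(v)\ge\max_bu_b(v)-\delta\bigr\},$$
where both indices include the null entry. This quantity is nondecreasing in $\delta$, and $r_M^0=r_M$. We drop the subscript when the menu is clear.

### 2.1 Discounts and the switching budget

**Lemma 4 (Switching budget).** *If $M$ is stable on $S$ and $0<\delta\le1$, then*
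$$P_S(r^\delta-r)^2\le2\delta\log(e/\delta).$$

*Proof.* Fix $\eta\in(0,1]$ and a type $v$. Let $b$ be the entry chosen from $(1-\eta)M$. For $s\ge0$, let $a$ attain $r^s(v)$. Then
$$u_b+\eta p_b\ge u_a+\eta p_a\ge u_b-s+\eta p_a,$$
so $p_b\ge r^s(v)-s/\eta$. Apply this with $s=0$ and with $s=\delta$, and write $g=r^\delta-r$. Since the new payment is at least $p_b-\eta$,
$$r_{(1-\eta)M}\ge r+(g-\delta/\eta)_+-\eta.$$
Stability gives $P_S(g-\delta/\eta)_+\le\eta$. Hence $P_S(g-t)_+\le\delta/t$ for $\delta\le t\le1$. As $0\le g\le1$,
$$P_Sg^2=2\int_0^1P_S(g-t)_+\,dt\le2\delta+2\int_\delta^1\frac\delta t\,dt=2\delta\log(e/\delta).\qquad\square$$

**Lemma 5 (Payments after discounting).** *For every $k$-menu, every type, and every $\delta\ge0$,*
$$r_{M^\downarrow}\ge r_M^\delta-\frac{(\delta-\varepsilon/k)_+}{\varepsilon}-2\varepsilon.$$

*Proof.* Let $a$ attain $r_M^\delta$. If $p_a\le2\varepsilon$, the right side is nonpositive. Otherwise, (1) reduces $p_a$ by exactly $\varepsilon p_a+\varepsilon a/k$.

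Let $b$ be the entry chosen from $M^\downarrow$. Its price is reduced by at most $\varepsilon p_b+\varepsilon b/k$, so the payment is at least $p_b-2\varepsilon$. If $b\ge a$, then $p_b\ge p_a$ and we are done. If $b<a$, then
$$u_b+\varepsilon p_b+\frac{\varepsilon b}k\ \ge\ u_a+\varepsilon p_a+\frac{\varepsilon a}k\ \ge\ u_b-\delta+\varepsilon p_a+\frac{\varepsilon(b+1)}k.$$
This gives $p_b\ge p_a-(\delta-\varepsilon/k)/\varepsilon$. $\square$

### 2.2 Covering payments from one side

Fix types $v_1,\dots,v_{2n}$, and identify a function with its vector of values on them. For $1/(32n)\le\alpha\le1$, the set $\{(\langle v_i,x\rangle)_i:x\in\mathcal X\}$ has a sup-norm $\alpha$-cover whose logarithmic size is at most
$$C\ell\min\{m,\lambda\alpha^{-2}\}. \tag{4}$$
This is Lemma 16 in Appendix A. Write $[t]_n=\lfloor nt\rfloor/n$.

**Lemma 6 (One-sided cover).** *For $1/(2n)\le\delta\le1$, there is a set $\mathcal F_\delta\subset[0,1]^{2n}$ with*
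$$\log|\mathcal F_\delta|\le Ck\ell\min\{m,\lambda\delta^{-2}\}$$
*such that every $k$-menu has some $f\in\mathcal F_\delta$ satisfying*
$$[r^{\delta/2}]_n\le f\le[r^\delta]_n\quad\text{coordinatewise}.$$

*Proof.* Use (4) with $\alpha=\delta/16$, together with a price grid of the same accuracy. This approximates each utility vector $u_a$ within $\delta/8$ by a vector $\widehat u_a$ from a fixed finite set. Put $\widehat u_0=0$ and
$$f_i=\max\bigl\{[p_a]_n:\ \widehat u_{a,i}\ge\max_b\widehat u_{b,i}-3\delta/4\bigr\}.$$
Each utility gap changes by at most $\delta/4$. The entries in this maximum therefore include all those with true gap at most $\delta/2$, and only those with true gap at most $\delta$. This proves both inequalities.

The vector $f$ is determined by $k$ cover elements and $2k$ rounded prices. Each rounded price has $O(n)$ possible values, which gives the count. $\square$

### 2.3 A chain with capped increments

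Group the $2n$ fixed types into $n$ pairs. Independently for each pair, place a uniformly random member in $S$ and the other in $S'$.

**Lemma 7 (Random splitting).** *Fix $B,s>0$ and $h\in[0,B]^{2n}$. With probability at least $1-3e^{-s}$,*
$$|(P_S-P_{S'})h|\le\sqrt{\frac{8s\,P_Sh^2}n}+\frac{2Bs}n.$$

*Proof.* By scaling, take $B=1$. The number $T=P_Sh^2+P_{S'}h^2$ does not depend on the split. For $a,b\in[0,1]$, both $(a-b)^2$ and $(a^2-b^2)^2$ are at most $a^2+b^2$. By Hoeffding's inequality, with probability at least $1-3e^{-s}$,
$$|(P_S-P_{S'})h|\le\sqrt{2sT/n},\qquad (P_{S'}-P_S)h^2\le\sqrt{2sT/n}.$$
The second inequality gives $T\le2P_Sh^2+T/2+s/n$, so $T\le4P_Sh^2+2s/n$. Substitute this into the first. $\square$

**Proposition 8 (Two-sample bound).** *Assume (2). With probability at least $1-\beta/2$ over the split, every $k$-menu $M$ that is stable on $S$ satisfies*
$$\operatorname{Rev}_{S'}(M^\downarrow)\ge\operatorname{Rev}_S(M)-5\varepsilon.$$

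*Proof.* Put $\delta_*=\max\{\varepsilon/k,\varepsilon^2\}$ and $\delta_j=2^{-j}$. Let $J$ be the least integer with $\delta_J\le\delta_*$. Then
$$J+1\le C\log(2/\varepsilon),\qquad \delta_J>\delta_*/2\ge1/(2n),\qquad \kappa=\min\{\sqrt m,1/\delta_*\}.$$

*The chain.* For each menu, choose $f_j\in\mathcal F_{\delta_j}$ as in Lemma 6, for $0\le j\le J$. These choices do not depend on the split, and $f_0\ge f_1\ge\dots\ge f_J\ge r-1/n$. Define
$$F_0=f_0,\qquad F_j=\max\Bigl\{f_j,\ \max_{i<j}\,(f_i-\delta_i/\varepsilon)\Bigr\}\quad(j\ge1).$$
Lemma 5 gives $f_i-\delta_i/\varepsilon\le r_{M^\downarrow}+2\varepsilon$ for every $i$. It also gives $f_J\le r_{M^\downarrow}+3\varepsilon$, because $(\delta_J-\varepsilon/k)_+\le\varepsilon^2$. Thus
$$r_M-1/n\le F_J\le r_{M^\downarrow}+3\varepsilon. \tag{5}$$

Set $h_0=F_0$ and $h_j=F_{j-1}-F_j$ for $j\ge1$. Passing from $F_{j-1}$ to $F_j$ replaces the term $f_{j-1}$ of a maximum by $\max\{f_j,f_{j-1}-\delta_{j-1}/\varepsilon\}$. Hence
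$$0\le h_j\le\min\{f_{j-1}-f_j,\ \delta_{j-1}/\varepsilon\}\qquad(j\ge1).$$
Also $f_{j-1}-f_j\le r^{\delta_{j-1}}-r+1/n$. Using Lemma 4, we obtain for $0\le j\le J$
$$0\le h_j\le2\delta_j/\varepsilon\ \text{ for every menu},\qquad P_Sh_j^2\le C(j+1)\delta_j\ \text{ for stable menus}. \tag{6}$$
The case $j=0$ follows from $0\le h_0\le1$.

*Counting increments.* The vector $h_j$ is determined by $f_0,\dots,f_j$. It therefore has at most $e^{H_j}$ possible values, where
$$H_j=Ck\ell\sum_{i\le j}\min\{m,\lambda\delta_i^{-2}\}.$$
For $i\le J$,
$$\delta_i\min\{m,\lambda\delta_i^{-2}\}\le\min\{\sqrt{m\lambda},\ \lambda/\delta_i\}\le2\lambda\kappa.$$
Since $\delta_j=2^{i-j}\delta_i$, summing a geometric series gives
$$\delta_jH_j\le Ck\kappa\lambda\ell. \tag{7}$$

*Summing deviations.* Apply Lemma 7 to every possible $h_j$, with $B=2\delta_j/\varepsilon$ and $s_j=H_j+j+\log(12/\beta)$. The total failure probability is at most $(\beta/4)\sum_{j\ge0}e^{-j}\le\beta/2$. Outside the failure event, (6) and (7) show that every stable menu satisfies
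$$\begin{aligned}
(P_S-P_{S'})F_J&\le C\sum_{j=0}^J\left(\sqrt{\frac{(j+1)\delta_js_j}n}+\frac{\delta_js_j}{\varepsilon n}\right)\\
&\le C\left(\sqrt{\frac\Gamma n}+\frac\Gamma{\varepsilon n}\right),
\end{aligned}$$
where $\Gamma=(J+1)^3k\kappa\lambda\ell+\log(12/\beta)$. This is at most $\varepsilon$ once $n\ge C\Gamma/\varepsilon^2$.

To check that (2) suffices, put $R=(J+1)^3k\kappa\lambda/\varepsilon^2$. The requirement $n\ge CR\log(2n)$ follows from $n\ge C'R\log(2R)$ for a larger constant $C'$. Moreover, $\log(2R)\le C\log(2k\lambda/\varepsilon)$, since $\kappa\le\varepsilon^{-2}$.

Finally, combine the deviation bound with (5) and $1/n\le\varepsilon$. $\square$

### 2.4 Proof of Theorem 2

*Proof.* Draw $2n$ independent types, pair them, and split them as above. Then $S$ and $S'$ are independent samples from $D$. Conditional on the $2n$ types, Proposition 8 applies to the menu $M$ selected from $S$.

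The menu $M^\downarrow$ is independent of $S'$. By Hoeffding's inequality and (2),
$$\operatorname{Rev}_D(M^\downarrow)\ge\operatorname{Rev}_{S'}(M^\downarrow)-\varepsilon$$
except with probability $\beta/4$. So the first conclusion holds with probability at least $1-3\beta/4$.

For the second, fix a $k$-menu whose revenue is at least $\operatorname{OPT}_k(D)-\varepsilon/2$. Except with probability $\beta/4$, its empirical revenue is at least $\operatorname{OPT}_k(D)-\varepsilon$. An empirical maximizer earns at least as much on $S$. $\square$

## 3 Lower bounds for the same benchmark

We use types of the form $w/\sigma$, where $w\in\{0,1\}^m$ and $\sigma\in[1,2]$. Such a buyer maximizes $\langle w,x\rangle-\sigma p$. The *reference law* of $\sigma$ has distribution function $\sigma/2$ on $[1,2]$. It consists of an atom of mass $1/2$ at $1$ and density $1/2$ on $(1,2)$.

**Lemma 9 (Revenue on a ray).** *Let $Q=\max_{x\in\mathcal X}\langle w,x\rangle$. In every truthful mechanism, the payment of type $w/\sigma$ is nonincreasing in $\sigma$. Its mean under the reference law is at most $Q/2$.*

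*Proof.* Let $p(\sigma)$ be the payment and put $q(\sigma)=\langle w,x(w/\sigma)\rangle$. Truthfulness gives
$$U(\sigma):=q(\sigma)-\sigma p(\sigma)=\max_{\sigma'\in[1,2]}\{q(\sigma')-\sigma p(\sigma')\}\ge0.$$
So $U$ is convex and Lipschitz, with subgradient $-p(\sigma)$ at $\sigma$. It follows that $p$ is nonincreasing and $\int_1^2p=U(1)-U(2)$. The mean payment is
$$\tfrac12p(1)+\tfrac12\bigl(U(1)-U(2)\bigr)=\tfrac12\bigl(q(1)-U(2)\bigr)\le Q/2.\qquad\square$$

**Lemma 10 (Encoding signs).** *Let $d\le N$ be powers of two, and let $\delta>0$ satisfy $32\delta^2d\log(40d)\le1$ and $2N\delta^2>\log(2d)$. There are $z_1,\dots,z_d\in\{\pm1\}^N$ with the following property. For at least a $19/20$ fraction of $\theta\in\{\pm1\}^d$, some $y\in\{\pm1\}^N$ satisfies*
$$\delta\le\theta_i\frac{\langle z_i,y\rangle}{2N}\le3\delta\qquad(1\le i\le d). \tag{8}$$

*Proof.* Take a $d\times d$ Hadamard matrix, repeat each column $N/d$ times, and let the $z_i$ be the rows. Put $\mu=4\delta\sum_i\theta_iz_i$. By orthogonality, $\langle z_i,\mu\rangle/(2N)=2\delta\theta_i$.

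For uniform $\theta$, Hoeffding's inequality and a union bound over the $d$ distinct columns give
$$\mathbb P[\|\mu\|_\infty>1]\le2d\,e^{-1/(32\delta^2d)}\le1/20.$$
When $\|\mu\|_\infty\le1$, draw $y$ with independent sign coordinates and mean $\mu$. The probability that $|\langle z_i,y-\mu\rangle|/(2N)>\delta$ for some $i$ is at most $2de^{-2N\delta^2}<1$. Some outcome therefore satisfies (8). $\square$

### 3.1 The hard distributions

**Parameters.** Assume the hypotheses of Theorem 3. By the choice of $m_0$ and $\varepsilon_0$, we may take $\kappa$ larger than any fixed universal constant. Put
$$A=10^5,\qquad \Lambda=\log\kappa,\qquad \delta=\frac{(840A\Lambda)^2}{\kappa}.$$
For large $\kappa$, we have $1/\kappa\le\delta\le1/108$. Let $N$, $L$ and $d$ be the largest powers of two with
$$N\le\frac m5,\qquad L\le\min\Bigl\{\frac k2,\frac1{\sqrt{108\delta}}\Bigr\},\qquad d\le\frac1{96\delta^2\Lambda}.$$
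Finally, set
$$G=\Bigl\lfloor\frac k{2L}\Bigr\rfloor,\qquad \nu=\frac Nm\in\Bigl(\frac1{10},\frac15\Bigr],\qquad W=12L\delta,\qquad \gamma=\frac{40\varepsilon}{L\delta}.$$

We record the consequences of these choices. Since $1/\kappa\ge\max\{\varepsilon/k,\varepsilon^2\}$,
$$L\delta\ge\min\{k\delta/4,\ \sqrt\delta/21\}\ge40A\Lambda\varepsilon.$$
Together with the definitions, this gives
$$A\gamma\Lambda\le1,\qquad 3W\le\frac1{2L+1},\qquad GL\ge\frac k4,\qquad d\delta\ge\frac1{192\delta\Lambda}. \tag{9}$$
In particular, $\gamma\le1/4$.

For large $\kappa$, we also have $2L\le\sqrt\kappa\le N$, so $2L$ divides $N$ and $\log(2L)\le\Lambda$. Since $\kappa^2\le m$, we have $d\le\kappa^2/96\le N$ and
$$\log(40d)\le3\Lambda<(840A\Lambda)^4/5\le2N\delta^2.$$
Thus Lemma 10 applies. Note also that $d\to\infty$ as $\kappa\to\infty$.

**Directions.** By Hoeffding's inequality, a Hamming ball of radius $N/4$ contains at most an $e^{-N/8}$ fraction of $\{\pm1\}^N$. Since $G\le k\le e^{N/8}$, greedy selection gives codewords $c_1,\dots,c_G$ at pairwise distance at least $N/4$.

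For $z\in\{\pm1\}^N$, let $\iota(z)=((\mathbf 1+z)/2,(\mathbf 1-z)/2)\in\{0,1\}^{2N}$. Let $o\in\{0,1\}^{2N}$ select the first $N/2$ coordinates of each half. Then
$$\langle\iota(z),\iota(y)\rangle=\frac{N+\langle z,y\rangle}2,\qquad \langle\iota(z),o\rangle=\frac N2.$$
Split the items into blocks of sizes $2N$, $2N$, $N$ and $m-5N$. Define
$$w_{g,i}=(\iota(c_g),\ \iota(z_i),\ \mathbf 1,\ 0)\qquad(g\le G,\ i\le d).$$

One allocation $x^*$ maximizes $\langle w_{g,i},x\rangle$ for all $g,i$, with a common value $Q$. In the unit-demand model, $x^*$ is one item of the third block and $Q=1$. In the additive models, it is the bundle of all items and $Q=3\nu$. In each case $3\nu\le Q\le1$.

**Perturbations.** Put $\sigma_a=2-a/(2L+1)$ for $1\le a\le2L$. By (9), these points are at distance at least $3W$ from each other and from $1$ and $2$. Let $\varphi$ be the odd function with
$$\varphi(t)=\min\{t,(2W-t)_+\}\qquad(t\ge0).$$
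Put $\varphi_j(\sigma)=\varphi(\sigma-\sigma_{2j-1})$ for $1\le j\le L$. The supports of the $\varphi_j$ are disjoint intervals in $(1,2)$, each of length $4W$. On its support, $|\varphi_j'|=1$ almost everywhere, and $\int\varphi_j'=0$.

For $\theta\in\{\pm1\}^{G\times L\times d}$, define $D_\theta$ as follows. Draw $(g,i)$ uniformly. Then draw $\sigma\in[1,2]$ with distribution function
$$\Phi_{g,i}(\sigma)=\frac\sigma2+\gamma\sum_{j=1}^L\theta_{g,j,i}\,\varphi_j(\sigma), \tag{10}$$
and output $w_{g,i}/\sigma$. This is a valid law because $\gamma\le1/4$. From now on, $\theta$ is uniformly random.

### 3.2 A short menu that uses the signs

**Lemma 11 (Price ladders).** *With probability at least $9/10$ over $\theta$,*
$$\operatorname{OPT}_k(D_\theta)\ge Q/2+2\varepsilon.$$

*Proof.* Call $(g,j)$ *good* if the vector $(\theta_{g,j,i})_{i\le d}$ admits some $y_{g,j}$ satisfying (8). By Lemma 10 and Markov's inequality, at least half of the pairs are good with probability at least $9/10$. Fix such a $\theta$.

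*The menu.* For $g\le G$ and $1\le a<2L$, define
$$x_{g,a}=\frac1m\bigl(\iota(c_g),\ s_{g,a},\ b_a,\ 0\bigr).$$
Here $b_a\in\{0,1\}^N$ has exactly $aN/(2L)$ ones. We take $s_{g,a}=\iota(y_{g,j})$ if $a=2j-1$ and $(g,j)$ is good, and $s_{g,a}=o$ otherwise. These allocations are feasible in all three models. Put $x_{g,2L}=x^*$ and $x_{g,0}=0$.

Define nominal values
$$\bar q_0=0,\qquad \bar q_a=\nu\Bigl(\frac32+\frac a{2L}\Bigr)\quad(1\le a<2L),\qquad \bar q_{2L}=Q.$$
Offer $x_{g,a}$ at price $p_a=\sum_{a'\le a}\Delta_{a'}$, where
$$\Delta_a=\frac{\bar q_a-\bar q_{a-1}}{\sigma_a}\ge\frac\nu{4L}.$$
All prices lie in $[0,Q]$. The number of non-null entries is at most $G(2L-1)+1\le k$.

*Choices on one ray.* Fix $(g,i)$ and put $q_a=\langle w_{g,i},x_{g,a}\rangle$. Then $q_a=\bar q_a+\nu\xi_a$. Here $\xi_a=0$ unless $a=2j-1$ with $(g,j)$ good, in which case
$$\delta\le\theta_{g,j,i}\,\xi_{2j-1}\le3\delta.$$
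For $g'\ne g$ and $1\le a<2L$, the distance between codewords gives
$$\langle w_{g,i},x_{g',a}\rangle\le q_a-\nu(1/4-6\delta)<q_a.$$
The two entries have the same price, so buyers on this ray choose only among the $x_{g,a}$.

Type $w_{g,i}/\sigma$ weakly prefers level $a$ to level $a-1$ exactly when $\sigma\le\widetilde\sigma_a$, where
$$\widetilde\sigma_a=\frac{q_a-q_{a-1}}{\Delta_a}=\sigma_a+\frac{\nu(\xi_a-\xi_{a-1})}{\Delta_a}.$$
At most one of $\xi_a,\xi_{a-1}$ is nonzero, so $|\widetilde\sigma_a-\sigma_a|\le12L\delta=W$. The thresholds $\widetilde\sigma_a$ are therefore strictly decreasing and lie in $(1,2)$. Hence the buyer pays $\sum_a\Delta_a\mathbf 1\{\sigma\le\widetilde\sigma_a\}$.

*Revenue.* The mean payment on this ray is $\sum_a\Delta_a\Phi_{g,i}(\widetilde\sigma_a)$. The first term of (10) contributes
$$\frac12\sum_a\Delta_a\widetilde\sigma_a=\frac12\sum_a(q_a-q_{a-1})=\frac Q2.$$
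By the spacing of the $\sigma_a$, we have $\varphi_j(\widetilde\sigma_a)=0$ unless $a=2j-1$. In that case the threshold lies in the central linear piece of $\varphi_j$, so $\Delta_a\varphi_j(\widetilde\sigma_a)=\nu\xi_a$. The mean payment is therefore
$$\frac Q2+\gamma\nu\sum_j\theta_{g,j,i}\,\xi_{2j-1}\ \ge\ \frac Q2+\gamma\nu\delta\cdot\#\{j:(g,j)\text{ is good}\}.$$
Averaging over $(g,i)$ gives at least $Q/2+\gamma\nu\delta L/2=Q/2+20\nu\varepsilon\ge Q/2+2\varepsilon$. $\square$

### 3.3 What a learner can gain

**Lemma 12 (Limited information).** *Assume (3) with $c$ sufficiently small. For every learning rule, with probability at least $9/10$ over $\theta$, the sample, and the rule's randomness,*
$$\operatorname{Rev}_{D_\theta}(\widehat M)<Q/2+\varepsilon.$$

*Proof.* Let $\widehat p$ be the payment function of $\widehat M$, and define
$$\rho_{g,j,i}=\frac\gamma{Gd}\int_1^2\widehat p(w_{g,i}/\sigma)\,\varphi_j'(\sigma)\,d\sigma.$$
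Lemma 9 and (10) give
$$\operatorname{Rev}_{D_\theta}(\widehat M)\le Q/2+Z,\qquad Z=\sum_{g,j,i}\theta_{g,j,i}\,\rho_{g,j,i}.$$
Since $\int\varphi_j'=0$ and $\int|\varphi_j'|=4W$, each integral has absolute value at most $2W$ times the oscillation of the payment on the support of $\varphi_j$. The payment is monotone along the ray and lies in $[0,1]$, so these oscillations sum to at most one. Thus
$$\sum_j|\rho_{g,j,i}|\le\frac{2\gamma W}{Gd}=\frac{960\varepsilon}{Gd}\qquad\text{for every }(g,i). \tag{11}$$

*The posterior.* Write the observations as $(g_t,i_t,\sigma^{(t)})$ for $t\le n$, and put
$$Y_{g,j,i}=\sum_{t=1}^n\mathbf 1\{(g_t,i_t)=(g,i)\}\,\varphi_j'(\sigma^{(t)}).$$
Relative to the reference law, an observation on ray $(g,i)$ in the support of $\varphi_j$ has likelihood $1+2\gamma\theta_{g,j,i}\varphi_j'(\sigma)$. Observations outside these supports have likelihood one. The signs are therefore independent given the sample, with means
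$$\bar\theta_{g,j,i}=\tanh\bigl(Y_{g,j,i}\operatorname{artanh}(2\gamma)\bigr).$$
As $\gamma\le1/4$, we have $|\bar\theta_{g,j,i}|\le3\gamma|Y_{g,j,i}|$.

Given $\theta$, the summands of $Y_{g,j,i}$ are independent and lie in $\{0,\pm1\}$. Each is nonzero with probability $\pi=2W/(Gd)$ and has mean $2\gamma\pi\theta_{g,j,i}$. Using $e^u\le1+u+u^2$ for $|u|\le1$, we get
$$\mathbb E\,e^{\pm sY_{g,j,i}}\le\exp\bigl(n\pi(2\gamma s+s^2)\bigr)\qquad(0<s\le1).$$
Summing over $j$ and both signs, and applying Jensen's inequality, gives
$$\mathbb E\max_j|Y_{g,j,i}|\le\frac{\log(2L)}s+n\pi(2\gamma+s).$$
Take $s=A\gamma\Lambda$, which is allowed by (9). Then
$$\mathbb E\max_j|\bar\theta_{g,j,i}|\le\frac3A+6An\pi\gamma^2\Lambda. \tag{12}$$

*The gain.* Condition on the sample and the rule's randomness. The coefficients $\rho$ are then fixed. The variable $Z$ has mean $\sum\bar\theta\rho$, and by (11) its variance is at most $\sum\rho^2\le(960\varepsilon)^2/(Gd)$. Combining this with (11) and (12),
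$$\mathbb E|Z|\le960\varepsilon\left(\frac3A+6An\pi\gamma^2\Lambda+\frac1{\sqrt{Gd}}\right).$$

The first term in parentheses equals $3\cdot10^{-5}$. The third is at most that for large $\kappa$. For the second, (9) gives
$$n\pi\gamma^2\Lambda=\frac{38400\,n\varepsilon^2\Lambda}{GL\,d\delta}\le C\,\frac{n\varepsilon^2\Lambda^4}{k\kappa}.$$
So it too is at most $3\cdot10^{-5}$ when $c$ in (3) is small enough. Hence $\mathbb E|Z|\le\varepsilon/10$, and Markov's inequality completes the proof. $\square$

### 3.4 Proof of Theorem 3

*Proof.* The events of Lemmas 11 and 12 hold together with probability at least $4/5$. On their intersection,
$$\operatorname{Rev}_{D_\theta}(\widehat M)<\operatorname{OPT}_k(D_\theta)-\varepsilon.$$
This probability is an average over $\theta$, so it is at least $4/5$ for some fixed $\theta$. $\square$

**Reading the three regimes.** Ignoring logarithms, the construction has $k/(L\delta^2)$ rays, and each needs $L\delta/\varepsilon^2$ observations. The total is $k/(\delta\varepsilon^2)$. The table shows what prevents $\delta$ from being smaller. It assumes the parameter range of Theorem 3.

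| Range | Constraint on the construction | Sample complexity |
|---|---|---|
| $m\le\min\{k^2/\varepsilon^2,\varepsilon^{-4}\}$ | Items available to encode signs | $\widetilde\Theta(k\sqrt m/\varepsilon^2)$ |
| $k\le1/\varepsilon$ and $m\ge k^2/\varepsilon^2$ | Entries available for one ladder | $\widetilde\Theta(k^2/\varepsilon^3)$ |
| $k\ge1/\varepsilon$ and $m\ge\varepsilon^{-4}$ | Separation of purchase thresholds | $\widetilde\Theta(k/\varepsilon^4)$ |

## 4 Can the discount be omitted?

Theorem 2 compares the empirical revenue of $M$ with the true revenue of $M^\downarrow$. The corresponding statement for $M$ alone is false.

**Proposition 13 (Overfitting without a discount).** *Let $m\ge10$, $1\le k\le e^{m/80}$ and $1\le n\le km/20$. In each model there is a distribution $D$ for which every size-$n$ sample from its support admits a stable $k$-menu $M$ with*
$$\operatorname{Rev}_S(M)-\operatorname{Rev}_D(M)\ge1/20.$$
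*In the additive models, $M$ maximizes empirical revenue and $\operatorname{Rev}_D(M)\le\operatorname{OPT}_k(D)-1/20$.*

*Proof.* Take $N$ and $\iota$ as in Section 3.1, and choose distinct $c_1,\dots,c_k\in\{\pm1\}^N$. Let $D$ be uniform on the $kN$ types $v_{g,i}=(\iota(c_g),e_i,0)$, where $e_1,\dots,e_N$ is the standard basis of $\mathbb R^N$.

Given $S$, let $B_g=\{i:v_{g,i}\in S\}$. For each $g$, offer $m^{-1}(\iota(c_g),\mathbf 1_{B_g},0)$ at price $p=(N+1)/m>1/10$. Type $v_{g,i}$ values entry $g'$ at $p$ if $g'=g$ and $i\in B_g$, and at less than $p$ otherwise. So exactly the sampled types buy.

The empirical revenue is $p$, which no price reduction can increase. The true revenue is at most $pn/(kN)\le p/2$. In the additive models, every type values the bundle of all items at $p$. Both the empirical optimum and $\operatorname{OPT}_k(D)$ then equal $p$. $\square$

Uniform convergence of revenue over $k$-menus thus needs $\Omega(km)$ samples at constant accuracy. The factor $km$ in the pseudo-dimension bound is correct for that task, although learning does not require it.

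## 5 Learning consequences

The first part of Theorem 2 uses only stability, which a one-dimensional search can enforce.

**Corollary 14 (Post-processing any trained menu).** *Assume (2), and let $M$ be any $k$-menu chosen measurably from $S\sim D^n$. Using $\operatorname{poly}(n,k,m)$ arithmetic operations, one can lower its prices to obtain a menu $M'$ such that, with probability at least $1-\beta$,*
$$\operatorname{Rev}_D(M')\ge\operatorname{Rev}_S(M)-6\varepsilon.$$

*Proof.* There are at most $n\binom{k+1}2$ values $t\in(0,1)$ at which a sampled buyer is indifferent between two differently priced entries of $tM$. Between consecutive such values, each buyer pays $t$ times a fixed price. At the right endpoint of such an interval, the tie rule gives at least the limiting payment.

So $\operatorname{Rev}_S(tM)$ is maximized over $[0,1]$ at one of these values or at $t=1$. Let $t^*$ be the largest maximizer in this finite list. Then $t^*M$ is stable and has empirical revenue at least that of $M$. Apply Theorem 2 and take $M'=(t^*M)^\downarrow$. $\square$

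**Corollary 15 (Multiplicative guarantee).** *Consider a unit-demand buyer with values in $[1,H]^m$. With probability at least $1-\beta$, one can learn a $k$-menu earning a $1-\varepsilon$ fraction of the best $k$-menu revenue from*
$$O\left(\frac{kH^4\lambda}{\varepsilon^4}\log^4\frac{2kH\lambda}\varepsilon+\frac{H^2}{\varepsilon^2}\log\frac2\beta\right)$$
*samples, where $\lambda=\log(em)$.*

*Proof.* Divide values and prices by $H$. Selling one item at price $1/H$ shows that $\operatorname{OPT}_k\ge1/H$. Apply Theorem 2 with accuracy $\varepsilon/(7H)$, and bound $\kappa$ by its third term. $\square$

## 6 Scope and remaining questions

The bounds determine the polynomial dependence on $k$, $m$ and $\varepsilon$, but not the logarithmic factors. We have not optimized the constants, and those in the lower bound are large. The dependence on $H$ in Corollary 15 is not claimed to be optimal.

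The lower bound assumes $2\le k\le e^{m/80}$. The first restriction is needed for an additive buyer, whose best single entry is the bundle of all items, leaving only one price to learn. For $k>e^{m/80}$, Theorem 2 still holds, but we prove no matching lower bound.

The results concern sample size. Corollary 14 gives an efficient post-processing step, but we give no efficient method for finding an empirical maximizer. In the additive models, error is measured relative to the full range of bundle values, so accuracy $\varepsilon$ corresponds to $\varepsilon m$ before scaling. Extending the switching budget to several competing buyers remains open.

## References

- M.-F. Balcan and H. Beyhaghi. New guarantees for learning revenue maximizing menus of lotteries and two-part tariffs. *Transactions on Machine Learning Research*, 2024. arXiv:2302.11700.
- M.-F. Balcan, A. Blum, J. Hartline, and Y. Mansour. Reducing mechanism design to algorithm design via machine learning. *Journal of Computer and System Sciences*, 2008.
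- M.-F. Balcan, T. Sandholm, and E. Vitercik. A general theory of sample complexity for multi-item profit maximization. *EC*, 2018. Extended version: arXiv:1705.00243.
- P. Briest, S. Chawla, R. Kleinberg, and S. M. Weinberg. Pricing randomized allocations. *SODA*, 2010.
- J. Brustle, Y. Cai, and C. Daskalakis. Multi-item mechanisms without item-independence: Learnability via robustness. *EC*, 2020.
- R. M. Dudley. The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. *Journal of Functional Analysis*, 1967.
- S. Dughmi, L. Han, and N. Nisan. Sampling and representation complexity of revenue maximization. *WINE*, 2014. arXiv:1402.4535.
- Y. A. Gonczarowski and S. M. Weinberg. The sample complexity of up-to-$\varepsilon$ multi-dimensional revenue maximization. *FOCS*, 2018.
- S. Hart and N. Nisan. Selling multiple correlated goods: Revenue maximization and menu-size complexity. *Journal of Economic Theory*, 2019.
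- Z. Huang, Y. Mansour, and T. Roughgarden. Making the most of your samples. *SIAM Journal on Computing*, 2018.
- X. Li, Z. Sha, J. Jiang, J. Gao, and A. Han. Nearly tight Rademacher bounds for sparsely activated neural networks. arXiv:2609.09130, 2026.
- J. Morgenstern and T. Roughgarden. Learning simple auctions. *COLT*, 2016.
- R. B. Myerson. Optimal auction design. *Mathematics of Operations Research*, 1981.
- M. Ossiander. A central limit theorem under metric entropy with $L_2$ bracketing. *Annals of Probability*, 1987.
- R. E. Schapire, Y. Freund, P. Bartlett, and W. S. Lee. Boosting the margin: A new explanation for the effectiveness of voting methods. *Annals of Statistics*, 1998.
- V. Syrgkanis. A sample complexity measure with applications to learning optimal auctions. *NeurIPS*, 2017.
- T. Zhang. Covering number bounds of certain regularized linear function classes. *Journal of Machine Learning Research*, 2002.

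## Appendix A: The linear covering estimate

We use the following Euclidean bound, in the form proved by Li et al. (2026, Appendix A). Given $K$ vectors of Euclidean norm at most $R$, the evaluation vectors of all linear functionals of norm at most $R'$ have a sup-norm $\alpha$-cover of logarithmic size at most $80(RR')^2\log(2K)/\alpha^2$. Centers may lie outside the covered set.

**Lemma 16 (Covering allocation values).** *Estimate (4) holds in all three models.*

*Proof.* Every $x\in\mathcal X$ is the mean of a distribution on $\{0,e_1,\dots,e_m\}$. Let $\widehat x$ be the average of $t=\lceil\log(8n)/(2\alpha^2)\rceil$ independent draws from that distribution. Hoeffding's inequality gives
$$\mathbb P\Bigl[\max_{i\le2n}|\langle v_i,\widehat x-x\rangle|>\alpha\Bigr]\le4ne^{-2t\alpha^2}\le\frac12.$$
The possible averages therefore give an $\alpha$-cover. There are at most $\min\{(m+1)^t,(t+1)^m\}$ of them.

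We have $t\le C\ell/\alpha^2$. Since $\alpha\ge1/(32n)$, we also have $\log(t+1)\le C\ell$. So the logarithmic size of the cover is at most
$$C\ell\min\{m,\ \alpha^{-2}\log(em)\}.$$

In the additive models, $\|v_i\|_2\le\sqrt m$ and $\|x\|_2\le1/\sqrt m$. The Euclidean bound then replaces $\alpha^{-2}\log(em)$ by $\alpha^{-2}$. $\square$

**Existence of a measurable maximizer.** The set of $k$-menus is compact. An entry that is optimal along a convergent sequence of menus is optimal in the limit, and ties favor higher prices. Empirical revenue is therefore upper semicontinuous and attains its maximum. It is also a semialgebraic function of the menu and the sample. Semialgebraic choice then provides a Borel map from samples to maximizers, as used in Theorem 2.
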